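\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{constr}{Construction}
\newtheorem{example}{Example}
\newtheorem{note}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}
\title{Tiered Gradient Codes with a Single Second-Tier Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tiered gradient code starts $n_1$ servers, waits for $c$ of them, and then starts $n_2-n_1$ more. The gradient must be recoverable once $k$ servers in all have replied. Sasi, Lalitha, Aggarwal and Rajan stated achievable loads per server in seven parameter regimes, using several constructions and two tables of cases. We obtain six regimes from one short explicit construction, in which all late servers run the same task. The result is stronger than theirs: the load does not depend on $n_2$, and it is optimal whenever $n_1\ge 2(k-1)+(k-c)$. In the remaining regime, $n_1=k=n_2-1$, the stated load $2(k-1)/k^2$ is not achievable for $k>2$. We show that the optimum is $2/(k+1)$, and that the stated load becomes achievable if running servers may adapt their coefficients.
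\end{abstract}

\section{Introduction}

In distributed gradient descent, a master needs the sum of partial gradients computed on many servers, and a few slow servers can hold up every iteration. Gradient codes \cite{tandon} replicate the data so that any $k$ replies determine the sum. Sasi, Lalitha, Aggarwal and Rajan \cite{sasi} proposed launching the servers in two tiers, with the tasks of the second tier chosen after $c$ replies have arrived. Their main result, \cite[Theorem 1]{sasi}, has seven numbered lines, each giving a load per server for a range of parameters. Most of its proof fixes a cyclic code on the first tier and then designs distinct, mutually compatible supports for the second-tier servers.

This design problem disappears with a different first tier. As an example, take $k=3$ and $c=1$, and suppose that servers $W_1$ and $W_2$ hold the same data, although they send different linear combinations $y_1$ and $y_2$. If $W_5$ replies first with $y_5$, the gradient has the form $a_1y_1+a_2y_2+a_5y_5$. One new server holding the data of $W_1$ can compute $a_1y_1+a_2y_2$ by itself. We give this task to every second-tier server. If any of them replies, the master is done. Otherwise all $k$ replies come from the first tier, which is an ordinary gradient code. A second group of servers with common data covers the case where $W_1$ or $W_2$ replies first.

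The main contribution of this paper is a proof of lines 2--7 of \cite[Theorem 1]{sasi} by this argument. It treats all $c$ at once, allows any number of second-tier servers, and uses nothing beyond Lagrange interpolation.

The theorem cannot be proved exactly as printed, for two reasons. First, the padding parameter $p^*$ in line 3 must be replaced by $0$ when its formula is negative, since the printed load is impossible in every such case (Remark \ref{rem:p}). Second, line 1 is false for every even $k\ge4$. Theorem \ref{thm:line1} gives the true optimum, and proves the printed value in a slightly more permissive model. Every other instance of the theorem is proved as stated. All references to \cite{sasi} are to the arXiv version of September 2019.

{\bf Notation:} We assume $1\le c<k\le n_1<n_2$ and put
\[
r=k-1,\qquad N_0=2r+(k-c),\qquad \nu=\max\{n_1,N_0\}.
\]
We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Vectors are real, $\vf(j)$ is the $j$th entry of $\vf$, and $\one$ is the all-ones vector.

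\section{Related Work}

Gradient codes, and the counting bound in Lemma \ref{lem:lower}, are due to Tandon et al.\ \cite{tandon}. Encoding a partition by a polynomial that vanishes at the servers not holding it appears in Halbawi et al.\ \cite{halbawi} and in Ye and Abbe \cite{ye}. Jahani-Nezhad and Maddah-Ali \cite{jahani} use it for arbitrary data placements. Lemma \ref{lem:poly} is this known technique, with its proof included. The round-robin step of our construction is the balancing device of \cite[Algorithm 1]{halbawi}.

The closest work is \cite{sasi} itself, and we know of no other proof of its main theorem. For $n_1\le2r$, its Construction 1 splits the servers into two groups, each summing half of the data, and lets all late servers copy one group. Our construction extends that idea to larger $n_1$, by letting a late server combine the different messages of a group. Launching only part of a larger first tier is also an idea from \cite{sasi}, as is the data placement in the proof of Theorem \ref{thm:line1}(3).

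\section{Review of Gradient Codes}

\subsection{Gradient Coding Framework}

The data is split into $Q$ equal partitions with partial gradients $g_1,\dots,g_Q$, and the master wants $\sum_j g_j$. A server is described by a row $\vf\in\mathbb{R}^Q$. It sends $\sum_j\vf(j)g_j$, and it \emph{holds} partition $j$ if $\vf(j)\ne0$. A set of servers \emph{decodes} if $\one$ is in the span of their rows. An $(N,k)$ gradient code consists of $N$ servers, any $k$ of which decode.

\subsection{Polynomial Gradient Codes}

\begin{lem}\label{lem:poly}
Let $0\le\ell<N$, and let $Z_1,\dots,Z_Q$ be $\ell$-element subsets of $[N]$, not necessarily distinct. For $i\in[N]$ put $\vf_i(j)=\prod_{z\in Z_j}(i-z)$. Then $\vf_i(j)=0$ exactly when $i\in Z_j$, and every $I\subseteq[N]$ with $|I|=\ell+1$ satisfies
\begin{equation}\label{eq:decode}
\one=\sum_{i\in I}\frac{\vf_i}{\prod_{h\in I\setminus\{i\}}(i-h)}.
\end{equation}
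\end{lem}

\begin{proof}
The first assertion is clear. Lagrange interpolation on $I$ gives
\[
\prod_{z\in Z_j}(x-z)=\sum_{i\in I}\vf_i(j)\prod_{h\in I\setminus\{i\}}\frac{x-h}{i-h}.
\]
Comparing coefficients of $x^\ell$ gives the $j$th entry of \eqref{eq:decode}.
\end{proof}

\section{Tiered Gradient Code Framework}

We use the model of \cite[Section IV]{sasi}. An $(n_1,n_2,k,c)$ \emph{tiered gradient code} has first-tier rows $\vf_1,\dots,\vf_{n_1}$, fixed in advance. For each $c$-element set $M\subseteq[n_1]$ of first finishers, it also has $n_2-n_1$ second-tier rows, which may depend on $M$. The requirement is the \emph{span condition}: for each $M$, every set of $k$ servers containing $M$ decodes.

The \emph{load}, called the amount of computation per server in \cite{sasi}, is the largest fraction of the partitions held by a server, over all servers and all $M$. A load is \emph{achievable} if some code has that load.

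\begin{lem}\label{lem:lower}
Every $(n_1,n_2,k,c)$ tiered gradient code has load at least $(n_1-k+1)/n_1$.
\end{lem}

\begin{proof}
Any $k$ first-tier servers contain a possible $M$, so they decode. Each partition is therefore held by at least $n_1-k+1$ first-tier servers. Now average over the first tier.
\end{proof}

\section{Tiered Gradient Coding}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $N\ge n_1$ be an integer such that $N=2r$ or $N\ge N_0$. For every $n_2$, there is an $(n_1,n_2,k,c)$ tiered gradient code with load $(N-k+1)/N$. In particular, if $n_1\ge N_0$, the minimum load is $(n_1-k+1)/n_1$ for every $n_2$.
\end{thm}

It implies lines 2--7 of \cite[Theorem 1]{sasi}, which we restate in pairs.

\begin{thm}\label{thm:source}
Let $\rho=\lceil n_2-n_1-(n_2-k+c)/k\rceil$. The following loads are achievable.
\begin{enumerate}
\item (Lines 2 and 5.) If $n_1\le2r<n_2$, the load $1/2$.

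\item (Lines 3 and 4.) If $c=1$, $n_1>2r$ and $n_2\ge N_0$, the load $\frac{n_2-k+1-G}{n_2-G}$, where $p^*=\max\{\nu-n_1,\rho\}$ and
\[
G=\max\Big\{\min\Big\{n_2-n_1-p^*,\Big\lfloor\frac{n_1+p^*-r}{r}\Big\rfloor\Big\},\
\min\{n_2-n^+,C^*_{n^+}\},\ n_2-n_{\min}\Big\}.
\]
Here the $C^*_n$ may be any integers, and $n^+,n_{\min}$ any elements of $[\max\{\nu,n_2-6\},n_2-1]$. Particular values are selected in \cite{sasi} by means of a table. A term is omitted if its index is undefined.

\item (Lines 6 and 7.) If $c>1$, $n_1>2r$ and $n_2\ge N_0$, the load $\frac{n_2-k+1-G}{n_2-G}$, where
\[
G=\min\Big\{n_2-\nu,\Big\lfloor\frac{n_1+p^*-k+c}{r}\Big\rfloor\Big\},
\]
with $p^*=\rho$ if $n_1\ge N_0$, and $p^*=\max\{N_0-n_1,\rho\}$ otherwise.
\end{enumerate}
\end{thm}

Section \ref{sec:constr} proves Theorem \ref{thm:main}, and Section \ref{sec:deduce} deduces Theorem \ref{thm:source}. Line 1 is treated in Section \ref{sec:line1}.

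\subsection{Tiered Gradient Codes for Arbitrary $n_2$}\label{sec:constr}

\begin{constr}\label{constr}
Let $Q=N$. Put $t=r$ if $N=2r$, and $t=k-c$ otherwise, so that $k-c\le t\le r$. Split $[N]$ into
\[
U=[r],\qquad V=[r+1,r+t],\qquad R=[r+t+1,N].
\]
By the hypothesis on $N$, either $R$ is empty or $|R|\ge r$.

\emph{First tier.} Take $N$ boxes $Z_1,\dots,Z_N$ with $r$ slots each. Put all of $U$ in each of the first $r$ boxes, and all of $V$ in each of the next $r$ boxes. This leaves $Nr-r^2-rt=r|R|$ free slots. Fill them box by box, running $r$ times through $R$ in cyclic order. A box receives at most $r$ consecutive terms of this sequence, so it has no repeated element. Thus every $Z_j$ has exactly $r$ elements, and every $i\in[N]$ lies in exactly $r$ boxes. Define $\vf_1,\dots,\vf_N$ by Lemma \ref{lem:poly} with $\ell=r$, and use $\vf_1,\dots,\vf_{n_1}$ as the first tier.

\emph{Second tier.} Given $M$, let $T=U$ if $M\not\subseteq U$, and $T=V$ if $M\subseteq U$. In the first case $|M\cup T|\ge r+1=k$, and in the second $|M\cup T|=c+t\ge k$. Choose a $k$-element set $I\subseteq M\cup T$, and let $\vb_M$ be the sum of the terms of \eqref{eq:decode} with $i\in I\cap T$. Every second-tier server uses the row $\vb_M$. (The rows indexed by $T$ are defined whether or not $T\subseteq[n_1]$.)
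\end{constr}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each $\vf_i$ has exactly $r$ zeros. The rows indexed by $U$ all vanish on $[r]$, and those indexed by $V$ all vanish on $[r+1,2r]$. Hence $\vb_M$ has at least $r$ zeros, and the load is $(N-r)/N$.

Consider $k$ servers that include $M$. If all are in the first tier, they decode by \eqref{eq:decode}. Otherwise one of them has the row $\vb_M$. Since $\one-\vb_M$ is a combination of the rows $\vf_i$ with $i\in I\setminus T\subseteq M$, they decode in this case too.

For the last assertion, take $N=n_1$ and apply Lemma \ref{lem:lower}.
\end{proof}

\begin{example}\label{ex}
Let $k=3$, $c=2$ and $N=n_1=5$. Then $U=\{1,2\}$, $V=\{3\}$ and $R=\{4,5\}$. The boxes are $\{1,2\},\{1,2\},\{3,4\},\{3,5\},\{4,5\}$, and the rows $\vf_1,\dots,\vf_5$ form the matrix
\[
\begin{bmatrix}
0&0&6&8&12\\
0&0&2&3&6\\
2&2&0&0&2\\
6&6&0&-1&0\\
12&12&2&0&0
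\end{bmatrix}.
\]
For $M=\{4,5\}$, the identity $\one=\frac13\vf_1-\frac12\vf_2+\frac16\vf_4$ gives $\vb_M=\frac13\vf_1-\frac12\vf_2=(0,0,1,\frac76,1)$. For $M=\{1,2\}$, the identity $\one=\frac12\vf_1-\vf_2+\frac12\vf_3$ gives $\vb_M=\frac12\vf_3=(1,1,0,0,1)$. The load is $3/5$, however many servers are added.
\end{example}

\subsection{The Loads in Lines 2--7}\label{sec:deduce}

\begin{proof}[Proof of Theorem \ref{thm:source}]
For part 1, take $N=2r$ in Theorem \ref{thm:main}. In part 2, each of $n_1+p^*$, $n^+$ and $n_{\min}$ is at least $\nu$, so $G\le n_2-\nu$. In part 3, the same inequality holds by the definition of $G$. In both parts, therefore, $N=n_2-G\ge\max\{n_1,N_0\}$, and Theorem \ref{thm:main} gives exactly the stated load.
\end{proof}

\begin{note}\label{rem:p}
In line 3, where $c=1$ and $\nu=n_1$, the source prints $p^*=\rho$, while we use $\max\{0,\rho\}$. This loses no true instance. Suppose that $\rho<0$, and put $\tau=n_2-n_1-\rho=\lfloor(n_2-r)/k\rfloor$. Then $n_1+\rho-r=n_2-r-\tau\ge r\tau$, so with $p^*=\rho$ the first term in $G$ equals $\tau>n_2-n_1$. The other terms are at most $n_2-n_1$. Thus $0<n_2-G<n_1$, and the printed load would violate Lemma \ref{lem:lower}.
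\end{note}

\section{Tiered Gradient Codes for $n_1=k$, $n_2=k+1$}\label{sec:line1}

Line 1 of \cite[Theorem 1]{sasi} asserts the load $2(k-1)/k^2$ when $c=1$, $n_1=k$, $n_2=k+1$ and $k$ is even. The argument given there examines only supports. The obstruction lies in the coefficients, since one choice of first-tier rows has to serve every possible first finisher.

\begin{thm}\label{thm:line1}
Let $c=1$, $n_1=k$ and $n_2=k+1$.
\begin{enumerate}
\item If $k=2$, the load $2(k-1)/k^2=1/2$ is achievable.
\item If $k\ge3$, the minimum load is $2/(k+1)$, which exceeds $2(k-1)/k^2$.
\item Relax the model so that first-tier servers have their data fixed in advance, but those still running may choose their coefficients after learning who finished first. Then the load $2(k-1)/k^2$ is achievable for every $k\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Take $N=2$ in Theorem \ref{thm:main}.

2) For achievability, apply Lemma \ref{lem:poly} with $N=Q=k+1$, where $Z_j$ is the complement of $\{j,j+1\}$, with indices taken cyclically. This is a $(k+1,k)$ gradient code with load $2/(k+1)$.

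For the lower bound, suppose that no server holds more than $L$ partitions. We show that $(k+1)L\ge2Q$. Let $P_i$ be the set of partitions whose only first-tier holder is $W_i$. Choose $m$ with $|P_m|$ smallest, and let $\vb$ be the second-tier row for $M=\{m\}$. Deleting any one server other than $W_m$ leaves a set that decodes. So every partition is held either by at least two of the $k+1$ servers, or by $W_m$ alone. If the second case never occurs, we are done.

Suppose then that $W_m$ alone holds a partition $j_0$. Now $P_m$, and hence every $P_i$, is nonempty. For $i\ne m$, the partitions in $P_i$ need a second holder, so $\vb$ is nonzero at each of them. As the $P_i$ are disjoint,
\begin{equation}\label{eq:private}
L\ge(k-1)|P_m|\ge2|P_m|.
\end{equation}
Fix some $i\ne m$. An expression for $\one$ that omits $\vf_i$ exists, and it must use $\vb$, because the other rows vanish on $P_i$. Since the first tier also decodes, we can write $\vb=\sum_{h=1}^k\beta_h\vf_h$. Evaluating at $j_0$ gives $\beta_m=0$, and evaluating on $P_h$ gives $\beta_h\ne0$ for $h\ne m$.

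The $k$ rows other than $\vf_m$ thus satisfy a linear relation with all coefficients nonzero. Hence no partition is held by exactly one of these $k$ servers. Every partition outside $P_m$ is held by at least one of them, and so by at least two. With \eqref{eq:private}, this gives $kL\ge2(Q-|P_m|)\ge2Q-L$.

3) Arrange the first tier in a cycle. Give each server $2$ private partitions, and each adjacent pair $k-2$ shared partitions. Then $Q=k^2$, and each server is assigned $2(k-1)$ partitions. The first finisher $W_m$ sends the plain sum over its partitions. The second-tier server is assigned the $2(k-1)$ private partitions of the other first-tier servers. Each partition not assigned to $W_m$ is now assigned to exactly two of the other $k$ servers. Apply Lemma \ref{lem:poly} to these partitions and servers, with $N=k$ and $\ell=k-2$. Any $k-1$ of these servers then supply the rest of the sum.
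\end{proof}

\begin{note}
Unequal partitions do not rescue line 1. The proof of part 2 is unchanged if sets of partitions are measured by the amount of data they contain.
\end{note}

\section{Numerical Evaluations}

The table compares exact loads for the parameters of Example \ref{ex}, namely $n_1=5$, $k=3$ and $c=2$. The last row is optimal by Lemma \ref{lem:lower}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $n_2=7$ & $n_2=16$ & $n_2=100$\\ \hline
$(n_2,k)$ gradient code \cite{tandon} & $5/7$ & $7/8$ & $49/50$\\ \hline
Line 6 of \cite[Theorem 1]{sasi} & $3/5$ & $9/11$ & $65/67$\\ \hline
Construction \ref{constr} & $3/5$ & $3/5$ & $3/5$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

Two groups of servers with common data allow the whole second tier to run a single task. This gives lines 2--7 of the main theorem of \cite{sasi} from one construction. It also shows that, for $n_1\ge2(k-1)+(k-c)$, any number of late servers can be added at the optimal load of the first tier alone. Line 1 holds for $k=2$, and for larger $k$ it fails with fixed coefficients but holds with adaptive ones. We have not determined the minimum load in general when $n_1<2(k-1)+(k-c)$.

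\end{document}
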